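# Gradient Dominance Beyond Quadratic Costs: Linear Feedback with Convex Costs and Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient dominance explains why policy gradient methods solve the Linear Quadratic Regulator (LQR). We show that it does not require a quadratic cost. Consider a stabilizable and detectable LQR problem driven by nondegenerate Gaussian noise, and add any convex stage penalty of polynomial growth, smooth or not. The steady-state cost remains gradient dominated in the static gain: globally in discrete time, and on every sublevel set in continuous time. The constant is explicit, and the minimizing gain is also optimal among linear dynamic controllers. Conditional value-at-risk objectives and expectation constraints are covered too.

We also prove a converse, for continuous penalties that are bounded below and have polynomial growth, and for white noise with i.i.d. coordinates and finite moments. Spurious local minima are absent for every plant exactly when the penalty is convex and one of two conditions holds: the noise is Gaussian, or the penalty is a polynomial and the noise has Gaussian moments up to its degree. Finally, for continuous-time output feedback with Gaussian noise, smooth separable convex penalties and standard minimality assumptions, every local minimum among full-order controllers is global.

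## 1 Introduction

Policy optimization designs a controller $u=Kx$ by minimizing the closed-loop cost $J(K)$ over the set $\mathcal K$ of stabilizing gains. For the LQR, this nonconvex problem is well understood. The cost satisfies *gradient dominance*, also called the Polyak–Łojasiewicz inequality:
$$
\mu\,(J(K)-J^\star)\le \|\nabla J(K)\|_F^2,\qquad K\in\mathcal D. \tag{1}
$$
Gradient descent therefore converges linearly to the optimum [2–6]. Watanabe and Zheng [1] gave one proof for both time models. With a nondegenerate covariance, $\mathcal D$ is all of $\mathcal K$ in discrete time and any sublevel set in continuous time. They asked how much of this property depends on the time model. We ask the same about the cost and the noise.

Many specifications are not quadratic: fuel use, soft constraints and tail risk are examples. Neither standard route to (1) applies to them.

- One route uses closure of the policy class under policy improvement [2, 7]. For a nonquadratic cost, the improved policy and the optimal policy are generally nonlinear.
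- The other uses the change of variables $Y=KX$, where $X$ is the state covariance [1, 4, 6, 8, 9]. It needs a cost that is convex in $(Y,X)$, whereas $\mathbb E|x|$ is proportional to $\sqrt X$ for a scalar Gaussian state.

The usual remedy is to abandon the gain and optimize the closed-loop response [10, 11]. That problem is convex, but it is infinite-dimensional on an infinite horizon. We know of no earlier gradient dominance theorem for static gains under general convex stage costs.

**Our contributions.** First, we prove (1) for the LQR cost plus an arbitrary convex penalty, in steady state under nondegenerate Gaussian noise (Theorem 1). No smoothness is needed, and the constant depends on the penalty only through the optimal gain. The proof joins any two stabilizing gains by one explicit smooth path, along which *every* such cost lies below its chord (Proposition 1).

Second, we classify the pairs of penalty and noise that give a benign landscape for every plant, under growth and moment assumptions (Theorem 2). The penalty must be convex, and it must be unable to distinguish the noise from Gaussian noise. The LQR meets the second condition because it sees only two moments. In continuous time, that condition says simply that the cost is quadratic or the noise is Gaussian.

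Third, Zheng and Tang [12] recently showed that full-order Linear Quadratic Gaussian (LQG) control has no spurious local minima. We extend this, in continuous time, to smooth separable convex penalties (Theorem 3).

| Result | Stage cost | Noise | Guarantee |
|---|---|---|---|
| [2, 3] | quadratic | any | global (discrete time) |
| [4, 5, 6] | quadratic | any | sublevel sets (continuous time) |
| [1] | quadratic | any | both of the above |
| Theorem 1 | quadratic + convex | Gaussian | both of the above |
| Theorem 2 | quadratic + nonpolynomial | non-Gaussian | spurious minima for some plant |

*Table 1: Static state feedback with a positive definite noise covariance. The results in [1, 6] also allow certain singular covariances, which we do not treat.*

Our path combines two known facts. Expected convex costs are convex in the closed-loop response [10]. Also, a static gain can match or reduce the covariance achieved by a dynamic state-feedback controller [13–15]; we use this through the Lyapunov inequality of [1]. Interpolating random vectors instead of their laws follows the idea of displacement interpolation [16].

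**Notation and paper organization.** We write $\mathbb S^n_+$ for the positive semidefinite matrices, $\langle U,V\rangle=\operatorname{Tr}(U^{\mathsf T}V)$, and $\|\cdot\|_\infty$ for the $\mathcal H_\infty$ norm. CT and DT denote continuous and discrete time. A local minimizer is *spurious* if it is not global. Section 2 formulates the problem and Section 3 states the results. Sections 4 and 5 prove Theorems 1 and 2. Section 6 concludes, and the appendices contain the remaining proofs.

## 2 Problem formulation

### 2.1 Continuous-time and discrete-time convex regulators

Consider the plants
$$
dx=(Ax+Bu)\,dt+W^{1/2}dw\quad\text{(CT)},\qquad x_{t+1}=Ax_t+Bu_t+W^{1/2}w_t\quad\text{(DT)}, \tag{2}
$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. Except in Theorem 2 and its proof, $w$ is a standard Brownian motion in CT and an i.i.d. standard Gaussian sequence in DT.

**Assumption 1.** We have $Q\succeq0$, $R\succ0$ and $W\succ0$. The pair $(A,B)$ is stabilizable and $(Q^{1/2},A)$ is detectable.

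For $K\in\mathcal K$, let $x_K$ be the stationary state under $u=Kx$, and put $z_K=(x_K,Kx_K)$. All closed loops are driven by the *same* noise. The covariances of $x_K$ and $z_K$ are $X_K\succ0$ and
$$
\Sigma_K=\Pi_KX_K\Pi_K^{\mathsf T},\qquad \Pi_K=\begin{bmatrix}I\\K\end{bmatrix}.
$$
Put $M=\operatorname{diag}(Q,R)$. For a convex $\phi:\mathbb R^{n+m}\to\mathbb R$ of polynomial growth, the steady-state cost is
$$
J(K)=\mathbb E\big[z_K^{\mathsf T}Mz_K+\phi(z_K)\big]. \tag{3}
$$
When $\phi=0$, this is the function studied in [1], where $W$ is an initial-state covariance. For nonquadratic $\phi$ the two formulations differ, and we treat only the steady-state one.

### 2.2 Policy optimization

Our proof covers a larger class than (3).

**Definition 1.** A lower semicontinuous function $F:\mathbb S_+^{n+m}\to\mathbb R\cup\{+\infty\}$ is *factor-convex* if $S\mapsto F(SS^{\mathsf T})$ is convex on $\mathbb R^{(n+m)\times r}$ for every $r$.

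If $g$ is standard Gaussian, then $F(SS^{\mathsf T})=\mathbb E\phi(Sg)$ is factor-convex. So is the conditional value-at-risk
$$
\min_{s}\big\{s+\alpha^{-1}\mathbb E(\phi(Sg)-s)_+\big\},\qquad 0<\alpha<1.
$$
The class is closed under finite sums and maxima. It also contains the indicator of $\{F\le c\}$ whenever it contains $F$, so constraints are included.

**Assumption 2.** The function $F$ is factor-convex, and $F(\Sigma_K)<\infty$ for some $K\in\mathcal K$.

We study
$$
J^\star=\inf_{K\in\mathcal K}J(K),\qquad J(K)=\langle M,\Sigma_K\rangle+F(\Sigma_K). \tag{4}
$$
When $J(K)<\infty$, a matrix $G$ is a *Fréchet subgradient*, written $G\in\hat\partial J(K)$, if
$$
J(K')\ge J(K)+\langle G,K'-K\rangle-o(\|K'-K\|_F).
$$
If $F$ is finite, then $J$ is a finite convex function composed with the smooth map $K\mapsto\Pi_KX_K^{1/2}$. In that case $\hat\partial J(K)$ is nonempty and equals the Clarke subdifferential [17, Th. 10.6]. It equals $\{\nabla J(K)\}$ wherever $J$ is differentiable.

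## 3 Unified gradient dominance analysis

### 3.1 A unified formulation

Following [1], let $\Psi$ map a symmetric block matrix $[H_{ij}]_{i,j=1}^2$ to $H_{12}+H_{21}$ in CT and to $H_{11}-H_{22}$ in DT. Define
$$
\mathcal A(\Sigma)=\Psi\left(\begin{bmatrix}A&B\\I&0\end{bmatrix}\Sigma\begin{bmatrix}A&B\\I&0\end{bmatrix}^{\mathsf T}\right).
$$
In both time models, the Lyapunov equation reads $\mathcal A(\Sigma_K)+W=0$.

Let $K_\circ$ be the LQR gain for the weights $(Q,R)$, and define the stable transfer matrix
$$
T_\circ(s)=(sI-A-BK_\circ)^{-1}B.
$$

### 3.2 Gradient dominance for convex costs

**Theorem 1 (Gradient dominance).** *Let the noise be Gaussian and let Assumptions 1 and 2 hold. The following statements are true in both time models.*

1. *The function $J$ has compact sublevel sets and a unique minimizer $K^\star$. If $\Sigma$ is the stationary covariance of $(x,u)$ under any stabilizing linear time-invariant controller of finite order, then $\langle M,\Sigma\rangle+F(\Sigma)\ge J^\star$.*

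2. *For every $K\in\mathcal K$ with $J(K)<\infty$ and every $G\in\hat\partial J(K)$,*
$$
\mu_K\,(J(K)-J^\star)\le\|G\|_F^2,\qquad
\mu_K=\frac{4\lambda_{\min}(R)\,\lambda_{\min}(X_K)^2}{\vartheta^2\,\lambda_{\max}(X^\star)}, \tag{5}
$$
*where $X^\star=X_{K^\star}$ and $\vartheta=\|I+(K_\circ-K^\star)T_\circ\|_\infty$.*

For the LQR we have $\vartheta=1$, and $\mu_K$ has the form found in [2]. No Lipschitz or smoothness constant of the penalty enters (5).

**Corollary 1 (Uniform constants).** *Under the assumptions of Theorem 1, inequality (5) holds with one constant $\mu>0$ on each sublevel set. In DT it holds at all gains of finite cost with*
$$
\mu=\frac{4\lambda_{\min}(R)\lambda_{\min}(W)^2}{\vartheta^2\lambda_{\max}(X^\star)}.
$$

*Proof.* The positive continuous function $\lambda_{\min}(X_K)$ is bounded away from zero on a compact set. In DT, $X_K\succeq W$. ∎

A global constant need not exist in CT, even for the LQR [6].

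**Corollary 2 (Linear convergence).** *Let the noise be Gaussian and let Assumption 1 hold. In (3), let $\phi$ be convex and $C^2$, with a Hessian of polynomial growth. Fix $K_0\in\mathcal K$. On $\{J\le J(K_0)\}$, let $L>0$ bound $\|\nabla^2J\|$ and let $\mu$ be as in Corollary 1. For $0<\eta\le1/L$, the iterates $K_{j+1}=K_j-\eta\nabla J(K_j)$ are stabilizing and satisfy*
$$
J(K_j)-J^\star\le(1-\eta\mu/2)^j\,(J(K_0)-J^\star).
$$

The proof is in Appendix A.3.

### 3.3 Discussion of the assumptions and examples

The next two examples satisfy our assumptions but fall outside the standard arguments.

**Example 1 (The usual lifting is not convex).** Take $dx=u\,dt+dw$, $Q=R=1$ and $\phi=|x|$. The Lyapunov equation forces $Y=KX=-1/2$. The cost is then $X+1/(4X)+\sqrt{2X/\pi}$, which is strictly concave for large $X$. ∎

**Example 2 (The best policy is nonlinear).** Take $x_{t+1}=w_t$ with stage cost $x^2+u^2+|u-x|$. The optimal policy clips $x$ to $[-\frac12,\frac12]$. Thus (5) can hold for a policy class that contains no optimal policy. Throughout this paper, optimality refers to linear or affine controllers. ∎

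We now determine when convexity and Gaussianity are needed. Let $\xi$ be a real random variable with mean zero, variance one and all moments finite. In DT, let the coordinates of all the $w_t$ be independent copies of $\xi$. In CT, let the coordinates of $w$ be independent Lévy processes whose unit-time increment has the law of $\xi$; this requires $\xi$ to be infinitely divisible.

Let $\varphi:\mathbb R^p\to\mathbb R$ be continuous, bounded below and of polynomial growth. A *$(\varphi,\xi)$-regulator* is any plant (2) with this noise, together with weights satisfying Assumption 1 and a cost
$$
J(K)=\mathbb E\big[z_K^{\mathsf T}Mz_K+\varphi(Cz_K+b)\big]. \tag{6}
$$
The dimensions $n,m$, the matrix $C$ and the vector $b$ are arbitrary.

**Theorem 2 (Classification).** *Fix a time model and a pair $(\varphi,\xi)$ as above. The following statements are equivalent.*

- *(a) Every $(\varphi,\xi)$-regulator has a unique optimal gain and satisfies (5).*
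- *(b) No $(\varphi,\xi)$-regulator has a spurious local minimizer.*
- *(c) The function $\varphi$ is convex, and either $\xi$ is Gaussian, or $\varphi$ is a polynomial and the moments of $\xi$ agree with the standard Gaussian moments up to order $\deg\varphi$.*

*If (c) fails, a spurious local minimizer occurs in an instance with $n\le2$ and $m=1$.*

In CT, the fourth cumulant of $\xi$ is the fourth moment of its Lévy measure, so it vanishes only for Brownian motion. No polynomial of degree three is convex. Hence (c) says that $\varphi$ is convex and that **the cost is quadratic or the noise is Gaussian**.

In DT there are further cases. For instance, every convex quartic that is bounded below qualifies when $\xi$ takes the values $0,\pm\sqrt3$ with probabilities $\frac23,\frac16,\frac16$.

### 3.4 Output feedback

Return to Gaussian noise in CT, and suppose that only $dy=C_yx\,dt+dv$ is measured. Here $v$ is an independent Brownian motion with positive definite covariance. We use internally stabilizing controllers
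$$
d\zeta=A_c\zeta\,dt+B_c\,dy,\qquad u=C_c\zeta. \tag{7}
$$
The cost is the stationary mean of
$$
\ell(x,u)=x^{\mathsf T}Qx+u^{\mathsf T}Ru+\phi_1(x)+\phi_2(u).
$$

**Theorem 3 (Output feedback).** *In this setting, let Assumption 1 hold. Suppose that $(A,B)$ is controllable and that $(C_y,A)$ and $(Q^{1/2},A)$ are observable. Let $\phi_1,\phi_2$ be convex and $C^2$, with Hessians of polynomial growth.*

*Then the minimum over controllers (7) of all orders is attained by the Kalman filter followed by a static gain. Every local minimizer $(A_c,B_c,C_c)$ among controllers of order $n$ attains this minimum.*

The proof is in Appendix B.

## 4 A unified proof based on a common path

### 4.1 Proof of Theorem 1 via two key inequalities

As in [1], we bound the optimality gap from both sides. Define
$$
D(K,K')=\mathbb E\big[(z_K-z_{K'})^{\mathsf T}M(z_K-z_{K'})\big].
$$

**Lemma 1.** *Under the assumptions of Theorem 1, let $K^\star$ be any minimizer and let $J(K)<\infty$. Put $\Delta=K-K^\star$ and $Z=\mathbb E[x_{K^\star}x_K^{\mathsf T}]$. Then*
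$$
J(K)-J^\star\ \ge\ D(K,K^\star)\ \ge\ \lambda_{\min}(R)\,\vartheta^{-2}\operatorname{Tr}(\Delta X_K\Delta^{\mathsf T}), \tag{8a}
$$
*and, for every $G\in\hat\partial J(K)$,*
$$
J(K)-J^\star\ \le\ \langle G,\Delta ZX_K^{-1}\rangle-D(K,K^\star). \tag{8b}
$$

The upper bound in [1] involves $X^\star$. Here the cross-covariance $Z$ takes its place.

**Proof of Theorem 1.** Appendix A.2 shows that the sublevel sets are compact, so a minimizer exists. It is unique by (8a). The statement about dynamic controllers is proved after Lemma 2 below.

The joint covariance of $(x_{K^\star},x_K)$ is positive semidefinite, so $ZX_K^{-1}Z^{\mathsf T}\preceq X^\star$. Consequently
$$
\|ZX_K^{-1}\|^2\le \beta^2:=\lambda_{\max}(X^\star)/\lambda_{\min}(X_K).
$$
Set $c=\lambda_{\min}(R)\lambda_{\min}(X_K)/\vartheta^2$. By (8a), $D(K,K^\star)\ge c\|\Delta\|_F^2$. Then (8b) gives
$$
J(K)-J^\star\le\beta\|G\|_F\|\Delta\|_F-c\|\Delta\|_F^2\le\frac{\beta^2}{4c}\|G\|_F^2.
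$$
This is (5). ∎

### 4.2 One path for all convex costs

Every factor-convex function is monotone:
$$
0\preceq\Sigma\preceq\Sigma'\quad\Longrightarrow\quad F(\Sigma)\le F(\Sigma'). \tag{9}
$$
Indeed, write $\Sigma=SS^{\mathsf T}$ and $\Sigma'-\Sigma=TT^{\mathsf T}$. The factor $[S\ \ 0]$ of $\Sigma$ is the midpoint of the factors $[S\ \ T]$ and $[S\ \ {-T}]$ of $\Sigma'$.

**Lemma 2 (Reduction to a static gain).** *Let $W\succ0$, and suppose that*
$$
\Sigma=\begin{bmatrix}X&Y^{\mathsf T}\\Y&U\end{bmatrix}\succeq0,\qquad\mathcal A(\Sigma)+W=0.
$$
*Then $X\succ0$, the gain $K=YX^{-1}$ is stabilizing, and $\Sigma_K\preceq\Sigma$.*

*Proof.* If $Xv=0$, then $Yv=0$. Hence $v^{\mathsf T}\mathcal A(\Sigma)v$ is zero in CT and nonnegative in DT. Since $W\succ0$, this forces $v=0$. Thus $X\succ0$.

By the Schur complement, $\Sigma=\Pi_KX\Pi_K^{\mathsf T}+\operatorname{diag}(0,V)$ with $V\succeq0$. The map $\mathcal A$ sends the last term to $0$ in CT and to $BVB^{\mathsf T}$ in DT. Therefore
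$$
\mathcal A(\Pi_KX\Pi_K^{\mathsf T})+W\preceq0.
$$
This is the Lyapunov inequality used in [1]. It implies that $K\in\mathcal K$, and comparison with the Lyapunov equation gives $X\succeq X_K$. Hence $\Sigma\succeq\Sigma_K$. ∎

Under a stabilizing dynamic controller, the plant block of the closed-loop Lyapunov equation is $\mathcal A(\Sigma)+W=0$. Lemma 2 and (9) give a static gain of no greater cost. This proves the remaining claim in part 1 of Theorem 1.

**Proposition 1 (A common path).** *Let the noise be Gaussian and let Assumption 1 hold. For $K_0,K_1\in\mathcal K$, put $Z=\mathbb E[x_{K_1}x_{K_0}^{\mathsf T}]$. For $\tau\in[0,1]$, define*
$$
\begin{aligned}
\bar X_\tau&=(1-\tau)^2X_{K_0}+\tau(1-\tau)(Z+Z^{\mathsf T})+\tau^2X_{K_1},\\
K_\tau&=K_0+\tau(K_1-K_0)\big((1-\tau)Z+\tau X_{K_1}\big)\bar X_\tau^{-1}.
\end{aligned} \tag{10}
$$
*This is a smooth path in $\mathcal K$ from $K_0$ to $K_1$. For every factor-convex $F$ for which both endpoint costs are finite,*
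$$
J(K_\tau)\le(1-\tau)J(K_0)+\tau J(K_1)-\tau(1-\tau)D(K_0,K_1). \tag{11}
$$

*Proof.* Write $A_i=A+BK_i$. The two loops share their noise, so
$$
A_1Z+ZA_0^{\mathsf T}+W=0\quad\text{(CT)},\qquad A_1ZA_0^{\mathsf T}-Z+W=0\quad\text{(DT)}.
$$
In both cases it follows that
$$
\mathcal A\big(\Pi_{K_1}Z\Pi_{K_0}^{\mathsf T}+\Pi_{K_0}Z^{\mathsf T}\Pi_{K_1}^{\mathsf T}\big)=-2W.
$$
Let $\bar\Sigma_\tau$ be the covariance of $(\bar x,\bar u)=(1-\tau)z_{K_0}+\tau z_{K_1}$. Then
$$
\mathcal A(\bar\Sigma_\tau)=-\big((1-\tau)^2+2\tau(1-\tau)+\tau^2\big)W=-W,
$$
so Lemma 2 applies.

The state block of $\bar\Sigma_\tau$ is $\bar X_\tau$. Since $\bar u-K_0\bar x=\tau(K_1-K_0)x_{K_1}$, the gain $\mathbb E[\bar u\bar x^{\mathsf T}]\bar X_\tau^{-1}$ equals $K_\tau$. Thus the path is well defined, smooth and stabilizing, and $\Sigma_{K_\tau}\preceq\bar\Sigma_\tau$. By (9),
$$
J(K_\tau)\le\langle M,\bar\Sigma_\tau\rangle+F(\bar\Sigma_\tau).
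$$

Write $z_{K_i}=S_ig$ with one standard Gaussian vector $g$. Then $(1-\tau)S_0+\tau S_1$ is a factor of $\bar\Sigma_\tau$, and hence
$$
F(\bar\Sigma_\tau)\le(1-\tau)F(\Sigma_{K_0})+\tau F(\Sigma_{K_1}).
$$
Expanding the square gives
$$
\langle M,\bar\Sigma_\tau\rangle=(1-\tau)\langle M,\Sigma_{K_0}\rangle+\tau\langle M,\Sigma_{K_1}\rangle-\tau(1-\tau)D(K_0,K_1).
$$
Adding the last two displays proves (11). ∎

**Remark 1 (Offsets and chance constraints).** The path extends to affine policies. Interpolate the two stationary means linearly to obtain $(m^x_\tau,m^u_\tau)$, and use the policy $u=m^u_\tau+K_\tau(x-m^x_\tau)$. The equilibrium equation is linear, so this policy has the interpolated mean. Its covariance is at most $\bar\Sigma_\tau$.

The proof above then gives the chord inequality for (3), and also for $c^{\mathsf T}\mathbb Ez+q(c^{\mathsf T}\Sigma c)^{1/2}$ whenever $q\ge0$. The path therefore preserves constraints $\mathbb P[c^{\mathsf T}z>b]\le\epsilon$ with $0<\epsilon\le\frac12$. Under any family of such constraints, every local minimizer over affine policies is global. ∎

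### 4.3 Proof of Lemma 1

Apply Proposition 1 with $K_0=K$ and $K_1=K^\star$.

**The lower bound (8a).** Insert $J(K_\tau)\ge J^\star$ into (11), divide by $1-\tau$, and let $\tau\uparrow1$. This gives the first inequality.

For the second, put $(\tilde x,\tilde u)=z_K-z_{K^\star}$ and $e=\tilde u-K_\circ\tilde x$. Lemma 4 in Appendix A.1 gives $\tilde x=T_\circ e$ and $D(K,K^\star)\ge\lambda_{\min}(R)\,\mathbb E\|e\|^2$. Moreover,
$$
\Delta x_K=\tilde u-K^\star\tilde x=\big(I+(K_\circ-K^\star)T_\circ\big)e.
$$
A stable filter multiplies the variance of a stationary signal by at most its squared $\mathcal H_\infty$ norm. Thus $\operatorname{Tr}(\Delta X_K\Delta^{\mathsf T})\le\vartheta^2\,\mathbb E\|e\|^2$, as required.

**The upper bound (8b).** Formula (10) gives $K_\tau=K-\tau\Delta ZX_K^{-1}+O(\tau^2)$. By the definition of a Fréchet subgradient,
$$
J(K_\tau)\ge J(K)-\tau\langle G,\Delta ZX_K^{-1}\rangle-o(\tau).
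$$
Compare this with (11), divide by $\tau$, and let $\tau\downarrow0$. ∎

## 5 Proof of Theorem 2 via time reversal

Let $\kappa_i$ be the $i$th cumulant of $\xi$. Filtering one noise coordinate with an exponentially decaying kernel $f$ gives a variable whose $i$th cumulant is
$$
\kappa_i\int f(s)^i\,ds\quad\text{(CT)},\qquad\kappa_i\sum_s f(s)^i\quad\text{(DT)}. \tag{12}
$$
It follows that $K\mapsto z_K$ is continuous in every $L^q$ with $q<\infty$. In particular, the cost (6) is continuous.

Suppose that (c) holds. In the polynomial case, (12) shows that $z_K$ has the moments of $\mathcal N(0,\Sigma_K)$ up to order $\deg\varphi$. So in either case $J$ equals the cost under Gaussian noise, and Theorem 1 gives (a). Statement (a) implies (b), because $0\in\hat\partial J(K)$ at a local minimizer.

It remains to prove that (b) implies (c). We may assume $p=1$, since each restriction of $\varphi$ to a line is obtained by choosing $C$ and $b$. Convexity can be checked on lines. Also, a function whose restrictions to all lines are polynomials of degree at most $d$ is itself such a polynomial. To see this, interpolate in each coordinate and then restrict to lines through the origin.

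We may also use any weight $M\succ0$ in (6). The substitution $u=u'-M_{22}^{-1}M_{21}x$ removes the cross term, changes $A$ and $C$, and translates the gain.

**Lemma 3 (A barrier gives a spurious minimum).** *Fix a stabilizable plant with $W\succ0$, and write $J_M$ for the cost (6). Suppose that a hyperplane $\mathcal H$ strictly separates two gains $K_\pm\in\mathcal K$, and that for some $M_0\succeq0$,*
$$
\max_\pm J_{M_0}(K_\pm)<\inf_{\mathcal K\cap\mathcal H}J_{M_0}.
$$
*Then $J_M$ has a spurious local minimizer for some $M\succ0$.*

*Proof.* Increasing $M$ cannot lower the right side. The strict inequality therefore persists on the open set $M_0\prec M\prec M_0+\epsilon I$, for small $\epsilon$.

For these weights, $J_M$ has compact sublevel sets. Indeed, it is continuous, $\varphi$ is bounded below, and Appendix A.2 applies to the quadratic part. Minimizing over each of the two closed half-spaces gives a point off $\mathcal H$. We obtain two distinct local minimizers.

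The concave function $M\mapsto\min_KJ_M(K)$ is differentiable at some $M$ in the open set. The covariance $\Sigma_K$ of any global minimizer is a supergradient there, and $\Sigma_K$ determines $K$. For this weight the global minimizer is unique, so one of the two local minimizers is spurious. ∎

Both constructions below use the stationary scalar process
$$
dy=-y\,dt+dw\quad\text{(CT)},\qquad y_{t+1}=\tfrac12y_t+w_t\quad\text{(DT)}. \tag{13}
$$
Put $a=e^{-1}$ in CT and $a=\frac12$ in DT. Then $y_0-ay_{-1}$ is independent of $y_{-1}$.

Let $\varphi_\epsilon$ be the convolution of $\varphi$ with a smooth probability density supported in $[-\epsilon,\epsilon]$. All its derivatives have polynomial growth, which justifies the differentiations under expectations below.

### 5.1 Convexity is necessary

Suppose that $f_b(k)=\mathbb E\varphi(b+ky_0)$ is not convex for some $b$. Then there are $k_-<k_0<k_+$ and a slope $\lambda$ with
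$$
f_b(k_0)-\lambda k_0>\max_\pm\{f_b(k_\pm)-\lambda k_\pm\}.
$$
Take (13) as the plant, with $B=0$, and use the stage cost
$$
\varphi(b+u)+\frac{\delta}{\mathbb Ey_0^2}\Big(u-\frac{\lambda}{2\delta}y\Big)^2.
$$
The gain $k$ has cost $f_b(k)-\lambda k+\delta k^2$ plus a constant. For small $\delta>0$, Lemma 3 contradicts (b).

Thus every $f_b$ is convex. Averaging over $b$ shows that $k\mapsto\mathbb E\varphi_\epsilon(b+ky_0)$ is convex too. Its second derivative at zero is $\varphi_\epsilon''(b)\,\mathbb Ey_0^2$. Hence every $\varphi_\epsilon$ is convex, and so is $\varphi$.

### 5.2 The penalty cannot detect time reversal

For Gaussian noise, $y_{-1}-ay_0$ is independent of $y_0$. This reflects time reversibility, which is essentially special to Gaussian linear processes [18]. We show that (b) forces a weak form of this independence.

Call $(b,\sigma)$ *regular* if $\varphi$ is almost surely differentiable at $b+\sigma y_0$. A convex function has at most countably many kinks, and a law has at most countably many atoms. So for each $\sigma$, all but countably many $b$ are regular. We claim that
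$$
\mathbb E\big[\varphi'(b+\sigma y_0)(y_{-1}-ay_0)\big]=0\qquad\text{for every regular }(b,\sigma). \tag{14}
$$
The expectation exists because the slopes of a convex function of polynomial growth also have polynomial growth.

Suppose that (14) fails at a regular pair. Choose $c$ so that
$$
g=\varphi'(b+\sigma y_0)-cy_0\quad\text{satisfies}\quad\mathbb E[gy_0]=0,
$$
and put $r(s)=\mathbb E[gy_{-s}]$. Since $\mathbb E[y_0(y_{-1}-ay_0)]=0$, the number $r(1)$ equals the left side of (14). Thus $r(1)\ne0$.

Append to (13) a second state, driven by an independent noise coordinate $w'$:
$$
dv=(-v+u)\,dt+\delta\,dw'\quad\text{(CT)},\qquad v_{t+1}=u_t+\delta w'_t\quad\text{(DT)}.
$$
Use the stage cost
$$
(u-cy/2)^2+\varphi(b+\sigma y+u).
$$
It is convex in $u$, and its derivative in $u$ at $(y,u)=(y_0,0)$ is $g$. Let $J_0$ be its mean when $u=0$.

Consider the gains $u=k_1y+k_2v$, which are stabilizing when $|k_2|<1$. On the line $k_2=0$, convexity gives, for every $\delta$,
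$$
J(k_1,0)\ge J_0+k_1\mathbb E[gy_0]=J_0. \tag{15}
$$

Now set $\delta=0$. Then $u_0=k_1\big(y_0+k_2V(k_2)\big)$, where
$$
V(k)=\int_0^\infty e^{(k-1)s}y_{-s}\,ds\quad\text{(CT)},\qquad V(k)=\sum_{s\ge1}k^{s-1}y_{-s}\quad\text{(DT)}.
$$
Hence $J(0,k_2)=J_0$. By regularity and dominated convergence,
$$
\partial_{k_1}J(0,k_2)=k_2\,\mathbb E[gV(k_2)].
$$
The function $k\mapsto\mathbb E[gV(k)]$ is a Laplace transform or a power series of the bounded function $r$, so it is analytic on $(-1,1)$. It is not identically zero, because $r(1)\ne0$ and $r$ is continuous in CT.

The derivative above is therefore nonzero for some $k_2>0$ and for some $k_2<0$. A small change of $k_1$ gives gains $K_\pm$ on opposite sides of the line $k_2=0$ with $J(K_\pm)<J_0$.

These strict inequalities persist for small $\delta>0$, and then $W=\operatorname{diag}(1,\delta^2)\succ0$. By (15) and Lemma 3, this contradicts (b). Thus (14) holds.

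### 5.3 Identifying the penalty

Assume that $\xi$ is not Gaussian. The Gaussian law is determined by its moments, so there is a least $j\ge3$ with $\kappa_j\ne0$. By (12), the cumulants of $y_0$ of orders $3,\dots,j-1$ vanish, and its $j$th cumulant $c_j$ does not.

Let $\chi$ be the characteristic function of $y_0$, and let $\psi=\log\chi$ near zero. The independence of $y_0-ay_{-1}$ and $y_{-1}$ gives
$$
\begin{aligned}
\mathbb E\big[(y_{-1}-ay_0)e^{\mathrm i\omega y_0}\big]
&=-\mathrm i\,\chi(\omega)\big(\psi'(a\omega)-a\psi'(\omega)\big)\\
&=c_j(a^{j-1}-a)\frac{(\mathrm i\omega)^{j-1}}{(j-1)!}+O(\omega^j).
\end{aligned}
$$
Comparing Taylor coefficients yields
$$
\mathbb E\big[(y_{-1}-ay_0)y_0^{j-1}\big]=c_j(a^{j-1}-a)\ne0. \tag{16}
$$

We finish with a device from the universal approximation theorem [19]. Convolving (14) in $b$ shows that it holds for $\varphi_\epsilon$ at every pair $(b,\sigma)$. Differentiate $j-1$ times in $\sigma$ at zero. By (16), $\varphi_\epsilon^{(j)}(b)=0$ for all $b$.

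Each $\varphi_\epsilon$ is thus a polynomial of degree less than $j$, and so is their pointwise limit $\varphi$. The moments of $\xi$ of order less than $j$ are Gaussian, which proves (c). All the instances used have $n\le2$ and $m=1$. ∎

## 6 Conclusion

Under nondegenerate Gaussian noise, the steady-state LQR cost remains gradient dominated after any factor-convex penalty is added. A single path between gains proves this for all such costs and both time models. Theorem 2 shows that a guarantee for every plant needs convexity, and needs Gaussian noise unless the cost sees only moments that are already Gaussian.

The converse does not quantify how poor the spurious minima can be. That question remains open here, as do singular noise covariances and nonsmooth costs under output feedback.

## Appendix A Technical background for Sections 3 and 4

### A.1 Completion of squares

Let $P$ be the stabilizing Riccati solution for $(Q,R)$. Put $\Lambda=R$ in CT and $\Lambda=R+B^{\mathsf T}PB$ in DT. For any centered vector $(x,u)$ with covariance $\Sigma$, the Riccati equation gives the classical identity [20]
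$$
\langle M,\Sigma\rangle+\langle P,\mathcal A(\Sigma)\rangle=\mathbb E\big[(u-K_\circ x)^{\mathsf T}\Lambda(u-K_\circ x)\big]. \tag{A.1}
$$

**Lemma 4.** *Let Assumption 1 hold. Let $\tilde z=(\tilde x,\tilde u)$ be the difference of two stationary linear closed-loop responses to the same noise, and put $e=\tilde u-K_\circ\tilde x$. Then*
$$
\tilde x=T_\circ e,\qquad\mathbb E[\tilde z^{\mathsf T}M\tilde z]\ge\lambda_{\min}(R)\,\mathbb E\|e\|^2.
$$

*Proof.* The noise cancels in the plant equation. So $\tilde x$ is the stationary response of the stable system $(A+BK_\circ,B)$ to $e$. Stationarity also gives $\mathcal A(\operatorname{Cov}\tilde z)=0$. Now apply (A.1) and $\Lambda\succeq R$. ∎

### A.2 Compact sublevel sets

Suppose that $\langle M,\Sigma_{K_j}\rangle$ is bounded along a sequence in $\mathcal K$. By (A.1), the signals $e_j=(K_j-K_\circ)x_{K_j}$ have bounded variance. Since
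$$
x_{K_j}=x_{K_\circ}+T_\circ e_j,\qquad K_jx_{K_j}=K_\circ x_{K_j}+e_j,
$$
the matrices $\Sigma_{K_j}$ are bounded.

A subsequence converges to some $\Sigma\succeq0$ with $\mathcal A(\Sigma)+W=0$. By Lemma 2, its state block $X$ is invertible, and the corresponding gains converge to $YX^{-1}\in\mathcal K$. So the quadratic part of $J$ has compact sublevel sets.

By (9) and Assumption 2, $F$ is bounded below by the finite number $F(0)$. Since $J$ is lower semicontinuous, its sublevel sets are compact too.

### A.3 Proof of Corollary 2

Dominated convergence shows that $J$ is $C^2$. Let $K$ lie in the compact set $\mathcal D=\{J\le J(K_0)\}$, with $G=\nabla J(K)\ne0$. Let $s>0$ be the largest number such that the segment from $K$ to $K-sG$ lies in $\mathcal D$. Then $J(K-sG)=J(K_0)$. For $0\le\eta\le s$, Taylor's theorem gives
$$
J(K-\eta G)\le J(K)-\eta(1-L\eta/2)\|G\|_F^2.
$$
Taking $\eta=s$ shows that $s\ge2/L$. Every step with $\eta\le1/L$ therefore stays in $\mathcal D$ and lowers $J$ by at least $\eta\|G\|_F^2/2$. Corollary 1 completes the proof. ∎

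## Appendix B Proof of Theorem 3

We use the following theorem of Tang, Zheng and Li [21]. Consider continuous-time LQG control with a positive definite input weight and measurement covariance. Suppose that $(A,B)$ and $(A,W^{1/2})$ are controllable, and that $(C_y,A)$ and $(Q^{1/2},A)$ are observable. Then every stationary point among the stabilizing controllers (7) of order $n$ that is a minimal realization is an optimal LQG controller.

For nonminimal controllers we show that a first-order residual in the Youla parameter vanishes. This follows the approach to the quadratic case in [12].

### B.1 An optimality condition

Let $\mathcal Z$ be the set of stationary vectors $z=(x,u)$ produced by stabilizing controllers (7) of all orders. By the Youla parameterization [20], it is an affine space of jointly Gaussian vectors. Define
$$
\hat M(z)=\tfrac12\mathbb E\nabla^2\ell(z).
$$
This matrix is block diagonal and satisfies $\hat M(z)\succeq M$, so it is an admissible weight in the cited theorem. For centered jointly Gaussian $z$ and $\tilde z$, Gaussian integration by parts gives
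$$
\mathbb E\langle\nabla\ell(z),\tilde z\rangle=2\,\mathbb E[z^{\mathsf T}\hat M(z)\tilde z]. \tag{B.1}
$$
By convexity, $z$ minimizes $\mathbb E\ell$ over the $L^2$ closure $\overline{\mathcal Z}$ if and only if
$$
\mathbb E[z^{\mathsf T}\hat M(z)(z'-z)]=0\qquad\text{for all }z'\in\mathcal Z. \tag{B.2}
$$
This is also the optimality condition for the LQG problem with the fixed weight $\hat M(z)$.

Lemma 4 gives $\mathbb E[\tilde z^{\mathsf T}M\tilde z]\ge c\,\mathbb E\|\tilde z\|^2$ on $\mathcal Z-\mathcal Z$, for some $c>0$. Thus $\mathbb E\ell$ is strongly convex and continuous on $\overline{\mathcal Z}$, and it has a minimizer $z^\star$. By (B.2), $z^\star$ is the unique optimal LQG response for the weight $\hat M(z^\star)$. It is therefore produced by the Kalman filter and a static gain.

Now let $z$ be the response of a local minimizer of order $n$, and put $\hat M=\hat M(z)$. The response depends smoothly on the controller parameters. By (B.1), the controller is stationary for the LQG cost with weight $\hat M$. If it is minimal, the cited theorem gives (B.2), and we are done.

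### B.2 Nonminimal controllers

Suppose that the controller is not minimal. After a change of coordinates, its state splits as $(\zeta_1,\zeta_2)$ with $\dim\zeta_2\ge1$, and
$$
A_c=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\qquad
B_c=\begin{bmatrix}B_1\\B_2\end{bmatrix},\qquad
C_c=\begin{bmatrix}C_1&C_2\end{bmatrix},
$$
where at least one of
$$
H=\begin{bmatrix}C_2\\A_{12}\end{bmatrix},\qquad N=\begin{bmatrix}B_2&A_{21}\end{bmatrix}
$$
is zero. The closed loop is block triangular. Hence $A_{22}$ is Hurwitz, and the reduced controller $(A_{11},B_1,C_1)$ stabilizes the plant.

In the reduced loop, add an input $p$ to $(u,\dot\zeta_1)$ and read the output $o=(\dot y,\zeta_1)$. With $\omega$ denoting normalized white noise, write
$$
z=T_{11}\omega+T_{12}p,\qquad o=T_{21}\omega+T_{22}p.
$$
All four transfer matrices are stable, and $T_{11}$ and $T_{22}$ are strictly proper. Closing the loop $p=\Gamma o$ gives the response
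$$
T_{11}+T_{12}\Gamma(I-T_{22}\Gamma)^{-1}T_{21}. \tag{B.3}
$$
The full controller corresponds to $\Gamma=H(sI-A_{22})^{-1}N$.

Define a bounded linear functional on $\mathcal H_2$ by
$$
\mathcal L(\mathsf Q)=\langle\hat MT_{11},T_{12}\mathsf QT_{21}\rangle_{\mathcal H_2}=\int_0^\infty\langle\rho(t),q(t)\rangle\,dt.
$$
Here $q$ is the impulse response of $\mathsf Q$, and $\rho\in L^2$ represents the functional.

Suppose that $H=0$. Small changes of $A_{22}$ and $N$ leave the response unchanged, so they give further local minimizers with the same $\hat M$. Differentiate the cost in $H$ at these points. By (B.1) and (B.3),
$$
\mathcal L\big(H'((s+\alpha)I-A_{22})^{-1}N'\big)=0 \tag{B.4}
$$
for all $H'$, all $N'$ near $N$ and all small $\alpha\ge0$. By linearity, (B.4) holds for every $N'$. If instead $N=0$, exchanging the roles of $H$ and $N$ gives the same conclusion.

Uniqueness of Laplace transforms now gives $\langle\rho(t),H'e^{A_{22}t}N'\rangle=0$ for almost every $t$. Let $H'$ and $N'$ range over matrix units. Since $e^{A_{22}t}\ne0$, we obtain $\rho=0$. Thus $\mathcal L=0$.

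Finally, let $\mathsf K'$ be any stabilizing controller of the form (7), with closed-loop transfer matrix $T'$. Choose
$$
\Gamma o=\big(\mathsf K'\dot y-C_1\zeta_1,\ -(A_{11}+I)\zeta_1\big).
$$
Then $u=\mathsf K'\dot y$ and $\dot\zeta_1=-\zeta_1+B_1\dot y$, so this interconnection is internally stable. Hence $\mathsf Q=\Gamma(I-T_{22}\Gamma)^{-1}$ is stable and proper, and
$$
T_{12}\mathsf QT_{21}=T'-T_{11}\in\mathcal H_2.
$$
Apply $\mathcal L=0$ to $\mathsf Q/(1+\epsilon s)$ and let $\epsilon\downarrow0$. This gives $\langle\hat MT_{11},T'-T_{11}\rangle_{\mathcal H_2}=0$, which is (B.2). The local minimizer is therefore globally optimal. ∎
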